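# A CONNECTEDNESS PROOF FOR SEARCH ON L2 GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Search on L2 Graph (SL2G) maximizes a matching function by walking greedily on the Euclidean Delaunay graph of a finite data set. Its main guarantee, from *Fast Binary Functional Search on Graph*, is that the walk reaches level $a^*$ under two assumptions: level sets up to $a^*$ can be touched from inside by balls of radius $r$, and every ball of radius $r$ in the domain contains a data point. The original proof finds an improving edge by constructing an extremal tangent ball. We give a self-contained proof of the full theorem with no such construction. It rests on the fact that two disjoint closed sets cannot split a convex set. The same argument proves the other theorem of that paper, on exact search when Voronoi cells are connected and nonempty.

## 1 INTRODUCTION

Retrieval systems often rank items by a learned score $f(x,q)$ that is neither a distance nor symmetric. The paper *Fast Binary Functional Search on Graph*, cited below as FBFS, calls the maximization of such a score over a data set **Optimal Binary Functional Search** (**OBFS**); see also Tan et al. (2020). Its method, **Search on L2 Graph** (**SL2G**), builds a Delaunay graph from Euclidean distances and consults $f$ only while searching.

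The main theorem of FBFS, its Theorem 2, bounds the final score from below when the data are dense relative to the curvature of the level sets. The proof takes a ball of better points touching the current vertex. It shrinks this ball through internally tangent balls until one of them certifies a Delaunay edge. A separate argument, along a path of queries, is given for Theorem 1 of FBFS, which concerns the graph built from $f$ itself.

In this paper, we observe that neither theorem requires finding an edge. By the definition of the Delaunay graph, the cell of a vertex is disjoint from the cells of its non-neighbors. A connected set covered by these cells therefore cannot meet both the former and the latter. Both theorems follow from this remark.

Our contributions are the following:

- We prove the SL2G guarantee, under its ball and density assumptions, in two short paragraphs and with no auxiliary lemma. The proof involves no tangent balls, extremal choice or computation.
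- We obtain the exact search theorem, for connected and nonempty cells, from the first of these paragraphs. One argument thus replaces two.
- We note that Delaunay edges shorter than $2r$ suffice for the SL2G guarantee, and that this threshold cannot be lowered.

## 2 BACKGROUND OF GREEDY SEARCH ON DELAUNAY GRAPHS

The geometric fact behind SL2G is classical: a data point that is not nearest to a point $c$ has a Delaunay neighbor closer to $c$. Bose & Morin (2004), for routing between vertices in the plane, follow the segment toward $c$ to the first Voronoi boundary. They then show that the vertex across that boundary is closer to $c$. Lemma 1 of FBFS reaches the same boundary point as the center of an extremal tangent ball. Pimentel & Rossignol (2008, Lemma 5.5) also use an extremal choice to locate a neighbor inside a ball. Shewchuk (2002) lifts the data to a paraboloid and views the search as the simplex method.

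An equivalent formulation says that a Voronoi cell is unchanged when all non-neighbors are deleted. Ghaffari et al. (2009) show in the plane that this property characterizes the graphs supporting greedy routing, and they take it as evident for the Delaunay graph. Our set $P_x$ below is their *vertex region*. The same property underlies the exact search theorem of Morozov & Babenko (2018) for non-metric similarities.

The property is therefore not ours, and the idea of applying it to a ball of better points belongs to FBFS. The topological step is also standard: it is the usual reason why a finite closed cover of a connected space has a connected intersection graph. What we add is the use of this step on $P_x$, in place of the constructions above.

## 3 BINARY FUNCTIONAL SEARCH BY CONNECTEDNESS

### 3.1 DEFINITIONS AND NOTATIONS

Let $X$ and $Y$ be subsets of Euclidean spaces, let $f:X\times Y\to\mathbb R$ be continuous, and let $S\subset X$ be finite and nonempty. Write $f_q(x)=f(x,q)$.

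**Definition 1.** *The Voronoi cell of $x\in S$ is*

$$R_x=\{z\in Y: f(x,z)\ge f(y,z)\text{ for all }y\in S\}.$$

*Distinct points $x,y\in S$ are neighbors if $R_x\cap R_y\ne\emptyset$. The Delaunay graph joins all pairs of neighbors, and $N(x)$ denotes the set of neighbors of $x$.*

The cells are finitely many closed subsets of $Y$, and they cover $Y$.

**Definition 2.** *The vertex region of $x\in S$ is*

$$P_x=\{z\in Y: f(x,z)\ge f(y,z)\text{ for all }y\in N(x)\}.$$

**Example 1.** *The $\ell_2$ Delaunay graph is obtained from $Y=\mathbb R^d$ and the functional $-\|x-z\|$. In this case $R_x$ and $P_x$ both contain $x$, and $P_x$ is convex because it is an intersection of half-spaces. No general position assumption is made.*

*Greedy search* moves along an edge to a vertex with strictly larger $f_q$ for as long as it can. It stops because $S$ is finite. Our results hold for every starting vertex and every rule for choosing among improving moves.

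### 3.2 OBFS ON BINARY FUNCTIONAL GRAPH

We first state the result for the Delaunay graph of $f$ itself.

**Theorem 1** (FBFS, Theorem 1). *Assume that the Voronoi cells of $f$ relative to every subset of $S$ are connected. Let $q\in Y$, and let $x\in S$ have $R_x\neq\emptyset$. If $f(x,q)\ge f(y,q)$ for all $y\in N(x)$, then $f(x,q)\ge f(y,q)$ for all $y\in S$.*

The proof is in Appendix A and is not needed for the main theorem.

FBFS does not mention the condition $R_x\ne\emptyset$, so "connected" must be read there as including "nonempty". Indeed, take $X=S=\{0,1\}$, $Y=\mathbb R$ and $f(x,q)=x$. Every cell is $\mathbb R$ or empty, the graph has no edge, and a search started at $0$ fails.

### 3.3 OBFS ON L2 GRAPH

In the rest of Section 3, $S\subset\mathbb R^d$ is finite, and $R_x$, $P_x$ and $N(x)$ are the Euclidean objects of Example 1. The score $f_q$ is defined on a set $E\subset\mathbb R^d$. The search starts in $S\cap E$ and ignores any data points outside $E$.

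**Theorem 2** (FBFS, Theorem 2). *Let $f_q:E\to\mathbb R$, $a^*\in\mathbb R$ and $r>0$ satisfy the following.*

(a) *Each $x\in S\cap E$ with $f_q(x)\le a^*$ lies on the boundary of an open ball $B\subset E$ of radius $r$ on which $f_q>f_q(x)$.*

(b) *Each open ball of radius $r$ contained in $E$ contains a point of $S$.*

*Then greedy search on the $\ell_2$ Delaunay graph of $S$ stops at a vertex with value greater than $a^*$.*

*Proof.* Let $x$ be the vertex where the search stops, and let $F$ be the union of the cells that do not meet $R_x$. Then $R_x$ and $F$ are disjoint closed sets. They cover $P_x$: a point of $P_x$ outside $F$ has $x$ or a neighbor of $x$ as a nearest data point, and it is at least as close to $x$ as to any neighbor. Since $P_x$ is convex, hence connected, and contains $x\in R_x$, we get $P_x\subset R_x$.

Suppose $f_q(x)\le a^*$, and let $B$ be the ball in (a), with center $c$ and radius $r=\|c-x\|$. The search has stopped, so $B$ contains no neighbor of $x$, which means that $c\in P_x$. Hence $c\in R_x$, which means that $B$ contains no point of $S$. This contradicts (b). □

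Theorem 2 contains the original statement in full. Assumption (a) of FBFS provides, at every point of every level set $f_q^{-1}(a)$ with $a\le a^*$, an open $r$-ball inside $f_q^{-1}((a,\infty))\subset E$ whose boundary meets the level set exactly at that point. Taking $a=f_q(x)$ gives our (a). Assumption (b) is unchanged.

The remaining hypotheses of FBFS are not needed: concavity of $f_q$, compactness and convexity of $E$, and $a^*<\max_E f_q$. The original proof does not use them either, and it also yields the strict inequality.

### 3.4 EDGES NEEDED BY SL2G

An index may keep only part of the Delaunay graph. The proof shows which part is enough.

**Corollary 1.** *Under (a) and (b), the conclusion of Theorem 2 holds for every graph on $S$ that contains all $\ell_2$ Delaunay edges of length less than $2r$.*

*Proof.* Keep the Delaunay meanings of $N(x)$ and $P_x$. The stopping rule was used only to show that $B\cap N(x)=\emptyset$. Every point of $B$ is at distance less than $2r$ from $x$, so this step remains valid. □

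A remark following Theorem 2 in FBFS gives the threshold as $r$. The next example shows that no threshold below $2r$ works, even under all the original hypotheses.

**Example 2.** Let $0<h<2r$, and choose an integer $m$ with $mh>2r$. Put

$$E=[-mh,mh],\qquad S=h\mathbb Z\cap E,\qquad f_q(x)=-|x|,\qquad a^*=-2r.$$

For $x\in E$ with $|x|\ge 2r$, the open interval of length $2r$ running from $x$ toward the origin satisfies (a) in its original form. Assumption (b) holds because $h<2r$. All Delaunay edges have length $h$. If only shorter edges are kept, a search started at $mh$ cannot move, and it ends with value $-mh<a^*$.

## 4 COMPARISON WITH EARLIER PROOFS

The proof in FBFS is already short, and our second paragraph plays the same role as its final step. The simplification lies in the geometric part. The inclusion $P_x\subset R_x$ is equivalent to Lemma 1 of FBFS, and our first paragraph proves it from the definitions. Table 1 lists what each route to this fact requires.

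Table 1: What must be constructed and checked.

| Route | Construction | Verification |
|---|---|---|
| Tangent balls (FBFS) | A family of balls and an extremal member $B'$ | The balls are nested in $B$. The extremal ball exists. It touches a data point lying in the open ball $B$. It contains no data point, so its center lies in two cells. |
| Segment (Bose & Morin) | The first exit of the segment $[x,c]$ from $R_x$ | The exit exists. It lies in a second cell. The site of that cell can be chosen strictly closer to $c$. |
| Lifting (Shewchuk) | A convex hull in $\mathbb R^{d+1}$ | Lower hull edges are Delaunay edges. Squared distance becomes an affine function. A non-optimal vertex has an improving edge. |
| This paper | The sets $P_x$ and $F$ | $R_x$ and $F$ are closed and disjoint. They cover $P_x$. The set $P_x$ is convex. |

The first two routes select a particular neighbor and then prove that it is both adjacent and better. The third relies on two theorems about polyhedra. In the last route no neighbor is selected, and each check is a direct reading of a definition.

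Our argument also uses less structure. It needs Euclidean geometry only to know that $P_x$ is connected and meets $R_x$. This is why it proves Theorem 1 as well, where there are no balls, segments or paraboloid.

Moving along a path, as in Appendix A of FBFS, requires two further ingredients. The cells must be path-connected. One must also choose the first tie along the path, since at a later tie a third point may beat both tied points. Neither issue arises here.

## 5 CONCLUSION

Under the ball and density assumptions, the SL2G guarantee follows because a connected vertex region cannot be divided between a Voronoi cell and the cells that miss it. The same reason gives exact search for binary functionals with connected, nonempty cells. As in FBFS, these results concern the value returned on graphs containing the required Delaunay edges. They do not bound the running time or cover heuristic approximations of the graph.

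## REFERENCES

P. Bose and P. Morin. Online routing in triangulations. *SIAM Journal on Computing*, 33(4):937–951, 2004. Preliminary version in ISAAC 1999.

[FBFS] *Fast Binary Functional Search on Graph*. Manuscript.

M. Ghaffari, B. Hariri, and S. Shirmohammadi. On the necessary and sufficient condition of greedy routing supporting geographical data networks. arXiv:0903.5208, 2009.

S. Morozov and A. Babenko. Non-metric similarity graphs for maximum inner product search. In *Advances in Neural Information Processing Systems 31*, 2018.

L. P. R. Pimentel and R. Rossignol. Greedy polyominoes and first-passage times on random Voronoi tilings. arXiv:0811.0308, 2008.

J. Shewchuk. Nearest neighbor searching with Delaunay. Message to the compgeom-announce mailing list, 7 July 2002.

S. Tan, Z. Zhou, Z. Xu, and P. Li. Fast item ranking under neural network based measures. In *Proceedings of WSDM*, pp. 591–599, 2020.

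## A PROOF FOR THEOREM 1

*Proof.* Let $F$ be the union of the cells that do not meet $R_x$. The sets $R_x$ and $F$ are disjoint and closed in $Y$. They cover $P_x$: a point $z\in P_x\setminus F$ lies in $R_y$ for some $y\in N(x)\cup\{x\}$, and then $f(x,z)\ge f(y,z)$ gives $z\in R_x$.

The set $P_x$ is the cell of $x$ relative to $N(x)\cup\{x\}$, so it is connected. It contains the nonempty set $R_x$, and hence $P_x=R_x$. The hypothesis on $q$ says that $q\in P_x$, and the conclusion says that $q\in R_x$. □
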